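# Collaboratively Learning Preferences from Close Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank models let a recommendation system predict comparisons that a user has never made. Efficient methods are known to be nearly optimal when the noise model is correct, the utilities have a small dynamic range, and the compared items are chosen independently of the preferences. We determine the cost of giving up all three conditions. For $d$ users and items, any fixed rank, and any number $n\gtrsim d\log d$ of comparisons, a semidefinite relaxation predicts almost as well as the best low-rank model in time $\exp((1+d^3/n^2)\,\mathrm{polylog}\,d)$. The outcomes may be arbitrary and the utilities polynomially large. The sampling may concentrate on near ties, provided that no user–item or item–item pair is oversampled. In particular, $d^{3/2}$ comparisons suffice in quasi-polynomial time.

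We give two lower bounds, both at rank two. Any improvement of the trade-off would transfer to noisy 3XOR. Even when the multinomial logit model is correct, low-degree polynomials fail below $d^{3/2-o(1)}$ comparisons. For comparisons between bundles, the latter threshold rises to $d^{2-o(1)}$.

## 1 Introduction

A retailer or recommendation system sees a few choices from each customer and must predict the rest. Oh, Thekumparampil and Xu [1] showed that when the utilities form a low-rank matrix, a convex program does this with about as many observations as there are parameters. Their result assumes the multinomial logit (MNL) model and independently drawn items, and its error bound is exponential in the dynamic range $\alpha$ of the utilities. They left open the dependence on $\alpha$, more general sampling, and more general random utility models.

These questions interact. When $\alpha$ is large, the difficult comparisons are the near ties, and a platform that offers competitive alternatives generates exactly those. We study two scenarios in which the offered alternatives may depend on the hidden preferences.

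- *Collaborative ranking.* A user chooses between two items. We want to predict future choices from the same population of offers, without assuming a noise model.
- *Bundled choice modeling.* A customer chooses between two bundles, each made of one item from each of two categories. We want to know whether a low-rank matrix of bundle utilities saves any samples for an efficient algorithm.

**Contribution.** Our main result, Theorem 1, is an algorithm for collaborative ranking. Its only assumption on the data distribution is a bound on the two-dimensional marginals of the sampling distribution. For fixed rank, fixed accuracy and $\alpha\le \mathrm{poly}(d)$, it compares with the standard methods as follows.

| Method | Comparisons | Time |
|---|---|---|
| Exhaustive search | $d\log d$ | $\exp(O(d\log d))$ |
| Max-norm relaxation | $\alpha^2 d$ | polynomial |
| Ignoring the low rank | $d^2\log d$ | polynomial |
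| Theorem 1 | any $n\gtrsim d\log d$ | $\exp((1+d^3/n^2)\,\mathrm{polylog}\,d)$ |

For $\alpha\ge\sqrt d$ and such sampling, we know of no earlier algorithm that uses $d^{2-\Omega(1)}$ comparisons and time $\exp(d^{o(1)})$.

Theorem 2 shows that the exponent of the running time is optimal for every $n$ if the known algorithms for noisy 3XOR are optimal. Theorem 3 shows, within the class of low-degree polynomial predictors, that the threshold $d^{3/2}$ persists when the MNL model is correct. Theorem 4 shows that the corresponding threshold for bundles is $d^2$.

The main difficulty is that a feature vector has about $\alpha^r$ relevant values at rank $r$, while spectral arguments lose a polynomial in this number. We reduce each feature vector to a constant number of cells, which are chosen from the solution of the relaxation itself. We then show that conditioning on a few features makes the three cells in a typical comparison almost independent.

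**Related work.** Negahban et al. [2] extend [1] to item pairs drawn from a graph, independently of the user. Park et al. [3] bound prediction error in terms of a norm of the utility matrix. Recent entrywise guarantees [4, 5] assume bounded utilities and nearly uniform sampling. Without computational constraints, nearly linear sample size suffices for every distribution [6, 7]. Worst-case hardness of fitting an embedding to triplets is studied in [8]. It does not apply to learners that may output any predictor.

Daniely, Linial and Shalev-Shwartz [9] and Barak and Moitra [10] connected the sample size of efficient learning to random constraint satisfaction, and Theorem 2 follows their pattern. For constraints over an alphabet of constant size, the running time $\exp(\tilde O(d^3/n^2))$ is known [11, 12, 13, 14]. Our Lemma A.3 is a version of those results, proved with their techniques.

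Rounding by conditioning is due to [15, 16], and was extended to high-dimensional expanders in [17]. Our distributions need not expand in that sense, since two entries of a comparison may determine the third. We handle this with the matrix argument behind lower bounds for two-query locally decodable codes [18, 19]. The cells come from Matoušek's partition theorem [20], in the manner of semi-algebraic regularity lemmas [21, 22]. The low-degree bounds use the framework of Schramm and Wein [23] and the dual certificate method of Sohn and Wein [24].

Section 2 gives the model and the algorithm. Section 3 treats collaborative ranking and Section 4 treats bundles. All proofs are in the appendix.

**Notations.** We write $\|A\|$ for the spectral norm, $\|A\|_\infty$ for the largest absolute entry, and $\sigma(t)=1/(1+e^{-t})$. Logarithms are natural. Entropy and mutual information are $H$ and $I$. The positive constants $c,C$ are universal unless a dependence is stated.

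## 2 Model and Algorithm

### 2.1 Comparisons under dependent sampling

There are $d$ users and $d$ items, after padding the smaller set. A comparison is a triple $e=(i,j,k)$. Its outcome is $y=1$ if user $i$ chooses item $j$, and $y=-1$ if she chooses item $k$. We observe $n$ independent samples from an unknown distribution $\mathcal D$ of pairs $(e,y)$. Let $P$ be the distribution of $e$.

We call $P$ **$K$-spread** if each of its three two-dimensional marginals is at most $K$ times the product of the corresponding one-dimensional marginals:

$$P(i,j)\le K\,P(i)P(j),\qquad P(i,k)\le K\,P(i)P(k),\qquad P(j,k)\le K\,P(j)P(k).\tag{1}$$

The sampling of [1] has $K=1$. Condition (1) allows arbitrary popularity of users and items. It also allows $k$ to be a function of $(i,j)$, such as an item that user $i$ values almost exactly as much as $j$.

A low-rank model gives each user and item a feature vector in $\mathbb R^r$, with utilities $\Theta_{ij}=\langle u_i,v_j\rangle$. We take the features from a finite set $\Sigma\subset\mathbb R^r$ with $\log|\Sigma|\le B$, where $B\ge1$. Thus $B=O(\log d)$ allows polynomially large integer coordinates. For a nonincreasing, efficiently computable loss $\phi:\mathbb R\to[0,1]$, let

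$$\mathrm{OPT}=\min_{u_i,v_j\in\Sigma}\ \mathbb E_{\mathcal D}\,\phi\big(y\langle u_i,v_j-v_k\rangle\big).$$

Two losses are of particular interest. The *classification loss* equals $1$, $\frac12$ and $0$ on negative, zero and positive arguments. The *squared loss* is $\phi(t)=\sigma(-t)^2$. The MNL model is the special case $\mathbb P\{y=1\mid e\}=\sigma(\Theta^*_{ij}-\Theta^*_{ik})$.

### 2.2 Semidefinite relaxation

Let $V=V_1\sqcup V_2\sqcup V_3$ consist of the users and two copies of the items. We regard a comparison as an element of $V_1\times V_2\times V_3$. For $s\in\Sigma^V$ put $\Delta_e(s)=\langle s_i,s_j-s_k\rangle$.

Let $\mathcal F_L$ be the span of the functions of $s$ that depend on at most $L$ coordinates. A *pseudo-expectation of level $L$* is a linear functional $\tilde{\mathbb E}$ on $\mathcal F_{2L}$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ for all $g\in\mathcal F_L$. For a distribution $Q$ of $(e,y)$, define

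$$\mathcal L_Q(\tilde{\mathbb E})=\mathbb E_Q\,\tilde{\mathbb E}\,\phi(y\Delta_e).$$

With $\mathcal D_n$ the empirical distribution, the algorithm is

$$\text{minimize }\ \mathcal L_{\mathcal D_n}(\tilde{\mathbb E})\ \text{ over pseudo-expectations of level }L.\tag{2}$$

This is a semidefinite program of size $(d|\Sigma|)^{O(L)}$. Its feasible set is bounded, and the uniform distribution is a strictly feasible point. It can therefore be solved to any fixed additive accuracy in time polynomial in its size.

On any $L$ coordinates, $\tilde{\mathbb E}$ is an actual probability distribution. To predict a new comparison $e$, we draw $(s_i,s_j,s_k)$ from this distribution and report the score $\Delta_e(s)$. The expected loss of this predictor is $\mathcal L_{\mathcal D}(\tilde{\mathbb E})$.

## 3 Collaborative ranking from close comparisons

### 3.1 Performance guarantee

**Theorem 1.** *For every $r\ge2$ and $\varepsilon\in(0,1)$ there is $C=C(r,\varepsilon)$ with the following property. Let $\mathcal D$ be any distribution for which $P$ is $K$-spread, and suppose that*

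$$d\ge C,\qquad n\ge Cd(B+\log d),\qquad L=\Big\lceil C\Big(\frac{d^3}{n^2}+K^4B\Big)\log d\Big\rceil .$$

*With probability at least $1-2e^{-d}$, every pseudo-expectation of level $L$ satisfies*

$$|\mathcal L_{\mathcal D_n}(\tilde{\mathbb E})-\mathcal L_{\mathcal D}(\tilde{\mathbb E})|\le\varepsilon/3 .\tag{3}$$

*Consequently, an $\varepsilon/3$-optimal solution of (2) has expected loss at most $\mathrm{OPT}+\varepsilon$. It is found in time $\mathrm{poly}(n)\exp(O(L(B+\log d)))$.*

The proof is in Appendix A. For bounded $K$ and $B=O(\log d)$, the theorem learns from $d^{3/2}$ comparisons in time $\exp(O(\log^3d))$. It assumes no margin, incoherence or condition number. It also covers ideal-point models and Euclidean triplet embeddings, because

$$\|u-v'\|^2-\|u-v\|^2=\big\langle(2u,-1),\,(v,\|v\|^2)-(v',\|v'\|^2)\big\rangle .$$

**Corollary 3.1 (MNL with any dynamic range).** *Suppose the outcomes follow the MNL model with $\mathrm{rank}(\Theta^*)\le r$ and $\|\Theta^*\|_\infty\le\alpha$, where $\alpha\ge2$. Under the hypotheses of Theorem 1 with $B=O(r\log(r\alpha/\varepsilon))$ and the squared loss, the predictions $\hat p_e=\tilde{\mathbb E}\,\sigma(\Delta_e)$ satisfy, with probability at least $1-2e^{-d}$,*

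$$\mathbb E_P\big(\hat p_e-\sigma(\Theta^*_{ij}-\Theta^*_{ik})\big)^2\le2\varepsilon .$$

The dynamic range thus enters the sample size and the level only through $\log\alpha$.

**Corollary 3.2 (Unknown random utility noise).** *Suppose user $i$ picks the item with the larger value of $\langle u_i,v_j\rangle+\xi_j$. Here the features lie in $\Sigma$, and the $\xi_j$ are independent draws from an unknown continuous law that may depend on $i$. Under the hypotheses of Theorem 1 with the classification loss, the predictor is within $\varepsilon$ of the Bayes error with probability at least $1-2e^{-d}$.*

Both corollaries are proved in Appendix B.

### 3.2 Computational lower bounds

In *noisy 3XOR* we receive $n$ samples $(i,j,k,y)$ with $(i,j,k)$ uniform in $[N]^3$. We must distinguish two hypotheses. Under the first, $y$ is an independent uniform sign. Under the second, $y=x_ix_jx_k$ for a hidden uniform $x\in\{\pm1\}^N$, flipped independently with probability $0.05$.

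The hardness of this problem is a standard assumption [25, 26]. For $n\le N^{3/2}$, the best known running time is $\exp(\tilde O(N^3/n^2))$, and the sum-of-squares hierarchy cannot do substantially better [11, 27].

**Theorem 2.** *Let $d=2N$ be large, let $\Sigma=\{0,\pm1\}^2$, and use the classification loss. Suppose an algorithm takes $n$ samples from any $\mathcal D$ with $1$-spread $P$, and with probability at least $0.9$ returns a predictor of error at most $\mathrm{OPT}+0.1$. If training and prediction take time $T$, then noisy 3XOR can be decided from $n+O(1)$ samples in time $O(T)$, with success probability at least $0.8$ under each hypothesis.*

The proof is in Appendix C. It uses outcomes that no low-rank model fits exactly. We next show that dependent sampling creates the same threshold when the MNL model is correct.

Take $N$ users and two sets of $N$ items. Give each user and item $v$ an independent uniform angle $\theta_v$, and set

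$$\Theta^*_{ij}=\alpha\cos(\theta_i-\theta_j).$$

This matrix has rank at most two. A comparison $e=(i,j,k)$ takes one item from each set, so it has $m=3$ indices. Let $a_e=\theta_i-\theta_j$ and $b_e=\theta_k-\theta_i$. For a width $\eta\in(0,1]$, define

$$w_e=\frac\pi\eta\,\mathbb I\{|a_e-b_e|\le\eta \bmod 2\pi\},\qquad p_e=\sigma(\alpha\cos a_e-\alpha\cos b_e).\tag{4}$$

Given the angles, the numbers of observations of $(e,1)$ and $(e,-1)$ are independent Poisson variables with means $nN^{-m}w_ep_e$ and $nN^{-m}w_e(1-p_e)$. The expected sample size is $n$. Given the angles and the sample size, the data are independent MNL comparisons drawn from $P\propto w$. If $\eta\ge\pi/\sqrt N$, then $P$ is $2$-spread with probability $1-o(1)$.

A *predictor of degree $D$* is a family $(\hat p_e)$ of polynomials of degree at most $D$ in the counts. Its risk, averaged over the angles and the data, is

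$$\mathcal R(\hat p)=\mathbb E\,N^{-m}\sum_e w_e(\hat p_e-p_e)^2 .$$

Let $\mathcal R_0$ be the risk of the constant prediction $\frac12$.

**Theorem 3.** *Let $m=3$, $n\ge N$, $D\ge1$ and $\pi/\sqrt N\le\eta\le1$. Suppose that*

$$\zeta:=8(D+1)^m\max\Big\{D^2\alpha^2\eta^4\,\frac nN,\ \frac n{N^{m/2}}\Big\}\le\frac12 .$$

*Then every predictor of degree $D$ has $\mathcal R(\hat p)\ge(1-C\zeta)\mathcal R_0$. Moreover $\mathcal R_0\ge c\min\{1,\alpha^2\eta^2\}$, and $\mathcal R_0\to\frac14$ as $\alpha\eta\to\infty$.*

**Corollary 3.3 (Nearly noiseless choices).** *Fix $\gamma\in(0,\frac12)$ and let $N\le n\le N^{m/2-\gamma}$. For $\eta=\pi/\sqrt N$ and $\alpha=N^{1/2+\gamma/4}$, every predictor of degree at most $N^{\gamma/20}$ has risk at least $\frac14-o(1)$.*

**Corollary 3.4 (Every dynamic range).** *Let $\alpha_0\ge1$ and $N\le n\le cN^{m/2}/D^m$. There are $\alpha\le\alpha_0$ and $\eta\in[\pi/\sqrt N,1]$ for which every predictor of degree $D$ has*

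$$\mathcal R(\hat p)\ge cD^{-3}\min\{1,\alpha_0\sqrt{N/n}\}.$$

These results are proved in Appendix D.

For comparison, max-norm constrained maximum likelihood has squared error $O(\alpha\sqrt{rd/n})$ under every sampling distribution. This follows from the Rademacher bound of [28], the Lipschitz property of the logistic loss, and Pinsker's inequality. By Corollary 3.4, predictors of polylogarithmic degree improve on this rate by at most a polylogarithmic factor below the threshold. Exhaustive search needs only logarithmic dependence on $\alpha$.

## 4 Choice modeling for bundled purchases

Now $\Theta^*_{ij}$ is the utility of the bundle $(i,j)$, and a customer chooses between two bundles. If the bundles share a component, as in the smallest product assortments of [1], we are in the setting of Section 3. Here we allow them to differ in both components.

Take two sets of $N$ items in each category, with independent uniform angles and $\Theta^*_{ij}=\alpha\cos(\theta_i-\theta_j)$. A comparison $e=(i,j,i',j')$ has $m=4$ indices, one from each set. Let $a_e=\theta_i-\theta_j$ and $b_e=\theta_{i'}-\theta_{j'}$, and define the data and the risk through (4).

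**Theorem 4.** *For this model, Theorem 3 and Corollaries 3.3 and 3.4 hold with $m=4$.*

The exponent $m/2=2$ is that of ignoring the low rank altogether. Indeed, the model is a logistic regression with $O(N^2)$ parameters, which for $\alpha\le\mathrm{poly}(N)$ is learnable in polynomial time from $\tilde O(N^2)$ samples [29]. Rank two reduces the statistical requirement to $\tilde O(N)$ samples, but low-degree predictors gain no polynomial factor from it.

## 5 Discussion

Several questions remain open.

(a) At $n=d^{3/2}$ the algorithm takes quasi-polynomial time, and its constants are at least exponential in the rank. We do not know whether polynomial time is possible.

(b) We use (1) only in Lemma A.2. We do not know whether it can be removed.

(c) For a correctly specified MNL model, our lower bound identifies the threshold $d^{3/2}$ but not the full trade-off below it. It also concerns only polynomial predictors, and low-degree bounds do not imply computational hardness in general [30].

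# Appendix

## A Proof of Theorem 1

We use three standard facts.

First, a pseudo-expectation of level $L$ can be conditioned on any values of $t\le L$ coordinates that have positive probability. The result has level $L-t$, and $\tilde{\mathbb E}$ is the average of these conditionings.

Second, $\langle g,h\rangle=\tilde{\mathbb E}[gh]$ is a positive semidefinite form on $\mathcal F_L$. Hence, for any matrix $M$,

$$\sum_{a,b}M_{ab}\langle g_a,h_b\rangle\le\|M\|\Big(\sum_a\|g_a\|^2\Big)^{1/2}\Big(\sum_b\|h_b\|^2\Big)^{1/2}.\tag{5}$$

Third, let $\xi_a\in[-1,1]$ be independent with mean zero, and let $A_a$ be fixed $R\times R$ matrices. Suppose that $\|\sum A_aA_a^T\|\le v$ and $\|\sum A_a^TA_a\|\le v$. The matrix Laplace transform bound [31] and Hoeffding's lemma give, for $z>0$,

$$\mathbb E\exp\Big(z\Big\|\sum_a\xi_aA_a\Big\|\Big)\le2R\,e^{z^2v/2},\qquad \mathbb E\Big\|\sum_a\xi_aA_a\Big\|\le\sqrt{2v\log(2R)}.\tag{6}$$

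For a distribution $Q$ of comparisons, define

$$\mathrm{Cor}_Q(\tilde{\mathbb E})=\sup_f\ \mathbb E_{(i,j,k)\sim Q}\big(\tilde{\mathbb E}[f_if_jf_k]\big)^2 .$$

Here $f_v=f_v(s_v)\in[-1,1]$ for each $v\in V$. We require that in at least one of the classes $V_1,V_2,V_3$, every $v$ has $\tilde{\mathbb E}f_v=0$.

The proof rests on three lemmas. The first says that small correlation allows independent rounding, with a loss that does not depend on $\Sigma$.

**Lemma A.1 (Rounding).** *For $\varepsilon_0\in(0,1)$ there is $q=q(r,\varepsilon_0)$ with the following property. Let $\tilde{\mathbb E}$ have level at least $3$, and let $\mu$ be the product of its one-coordinate marginals. For every $Q$,*

$$|\mathcal L_Q(\tilde{\mathbb E})-\mathcal L_Q(\mu)|\le\varepsilon_0+q^3\sqrt{\mathrm{Cor}_Q(\tilde{\mathbb E})}.$$

The second makes the correlation small under $P$.

**Lemma A.2 (Conditioning).** *Let $P$ be $K$-spread, let $\gamma\in(0,1)$, and let $L_0=\lceil CK^4B\gamma^{-4}\log d\rceil$. Every $\tilde{\mathbb E}$ of level $L\ge L_0+3$ is an average of pseudo-expectations $\tilde{\mathbb E}'$ of level $L-L_0$, over which $\mathrm{Cor}_P(\tilde{\mathbb E}')$ has mean at most $\gamma$.*

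The third transfers this to the sample.

**Lemma A.3 (Sampling).** *Let $\ell\ge1$ be an integer, and suppose that*

$$\varrho:=\frac{d^3\log d}{n^2\ell}+\frac{d\log d}{n}+\frac\ell d\le\frac14 .$$

*For any $P$, with probability at least $1-e^{-d}$, every $\tilde{\mathbb E}$ of level at least $2\ell+1$ satisfies*

$$\mathrm{Cor}_{\mathcal D_n}(\tilde{\mathbb E})\le\mathrm{Cor}_P(\tilde{\mathbb E})+C\varrho^{1/8}.$$

To prove the theorem, set $\varepsilon_0=\varepsilon/18$, $\gamma=\varepsilon_0^2/q^6$ and $\ell=\lceil C_1d^3\log d/n^2\rceil$. Choose $C_1$, and then $C(r,\varepsilon)$, large enough that Lemma A.3 applies with error at most $\gamma$ and that $L\ge L_0+2\ell+1$.

There are at most $e^{3dB}$ assignments $s\in\Sigma^V$. By Hoeffding's inequality, with probability at least $1-e^{-d}$ each has empirical loss within $\varepsilon_0$ of its expected loss. The same then holds for every actual distribution $\mu$ on assignments.

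Assume this event and the event of Lemma A.3. Given $\tilde{\mathbb E}$, decompose it by Lemma A.2. Apply Lemma A.1 to each $\tilde{\mathbb E}'$, once with $Q=\mathcal D$ and once with $Q=\mathcal D_n$. Averaging and using Jensen's inequality gives

$$|\mathcal L_{\mathcal D_n}(\tilde{\mathbb E})-\mathcal L_{\mathcal D}(\tilde{\mathbb E})|\le3\varepsilon_0+q^3(\sqrt\gamma+\sqrt{2\gamma})\le6\varepsilon_0 .$$

This is (3). The optimal low-rank model is feasible for (2), so the bound $\mathrm{OPT}+\varepsilon$ follows. ∎

### A.1 Proof of Lemma A.1

We use the following form of the partition theorem [20].

*Let $r\ge2$ and $2\le h<M$. Any $M$ points in $\mathbb R^r$ can be partitioned into classes of size in $[h,2h)$, each contained in a convex polytope with $O_r(1)$ corners, so that every affine function takes both strict signs on at most $O_r((M/h)^{1-1/r})$ of the polytopes.*

The polytopes are the closures of Matoušek's simplices, intersected with a large box.

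**Cells.** The function $\Delta(u,v,v')=\langle u,v-v'\rangle$ takes finitely many values on $\Sigma^3$. If it is constant there is nothing to prove. Otherwise let $g$ be the smallest gap between its values.

Fix $v\in V$ and a large integer $M\ge|\Sigma|$. Replace each $a\in\Sigma$ by $\lceil M\mu_v(a)\rceil$ distinct nearby copies. Take the copies so close that replacing all three arguments by copies changes $\Delta$ by less than $g/3$. There are between $M$ and $2M$ copies in total. Partition them with $h=\lceil2M/q\rceil$, which gives at most $q$ classes.

The *cell* of $s_v$ is the class of a uniformly random copy of $s_v$, chosen independently for each $v$. Each copy has probability at most $1/M$, so each cell has probability $O(1/q)$. Therefore any fixed affine function takes both signs on the polytope of the cell of $s_v$ with probability $O_r(q^{-1/r})$.

**Most triples of cells nearly determine the loss.** Fix $(e,y)$ and a gap between two consecutive values of $\Delta$ on $\Sigma^3$. Choose $z$ in the middle third of this gap, different from the value of $\Delta$ at every triple of corners. Call a triple of cells *mixed* if the features compatible with it give values of $\Delta$ on both sides of $z$.

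For a mixed triple, $\Delta-z$ takes both signs on the product of the three polytopes. Since $\Delta$ is affine in each argument, $\Delta-z$ also takes both signs on triples of corners. It never vanishes there, so it changes sign between two triples of corners that differ in only one position.

Fix that position, the other two cells, and one corner of each of them. Then $\Delta-z$ is a fixed affine function of the remaining argument. Under $\mu$ the three cells are independent. A union bound over the position and the corners shows that the triple is mixed with probability $O_r(q^{-1/r})$. Choose $q$ so that this is at most $\varepsilon_0$.

Let $\phi^+$ and $\phi^-$ be the largest and smallest values of $\phi(y\Delta_e)$ compatible with the cells. On $\Sigma^3$ the loss is a constant plus a combination of the indicators $\mathbb I\{\Delta>z\}$, with total absolute weight at most $1$. Hence $\mathbb E_\mu(\phi^+-\phi^-)\le\varepsilon_0$.

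Let $T_e$ be the total variation distance between the laws of the three cells under $\tilde{\mathbb E}$ and under $\mu$. Bounding the loss between $\phi^-$ and $\phi^+$ gives

$$|\tilde{\mathbb E}\phi(y\Delta_e)-\mathbb E_\mu\phi(y\Delta_e)|\le\varepsilon_0+T_e .$$

**Bounding $T_e$.** Fix one cell index for each of the three classes. Let $g_v(s_v)\in[0,1]$ be the probability that $s_v$ receives the index of its class, and let $\bar g_v=\tilde{\mathbb E}g_v$. Then

$$\tilde{\mathbb E}[g_ig_jg_k]-\bar g_i\bar g_j\bar g_k=\tilde{\mathbb E}[(g_i-\bar g_i)g_jg_k]+\tilde{\mathbb E}[\bar g_i(g_j-\bar g_j)g_k].$$

Each term on the right has mean square at most $\mathrm{Cor}_Q$ under $Q$. Summing over the $q^3$ choices of indices gives $\mathbb E_QT_e\le q^3\sqrt{\mathrm{Cor}_Q}$. ∎

### A.2 Proof of Lemma A.2

Define the potential

$$\Phi(\tilde{\mathbb E})=\mathbb E_P\big[H(s_i)+H(s_j)+H(s_k)\big]\in[0,3B].$$

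In one *round*, we draw $t$ independent triples from $P$ and condition on the features of their vertices. These features are drawn from their joint marginal under $\tilde{\mathbb E}$. Let $\delta(\tilde{\mathbb E})\ge0$ be the expected decrease of $\Phi$. We claim that, at level at least $3t+3$,

$$\mathrm{Cor}_P(\tilde{\mathbb E})^2\le2K^2\Big(\delta(\tilde{\mathbb E})+\frac{\log(2d)}t\Big).\tag{7}$$

Fix an admissible family $f$. Since (1) is symmetric, we may assume that the centered class is $V_1$. Discard vertices of probability zero. Put $\rho_e=\tilde{\mathbb E}[f_if_jf_k]$ and $\lambda=\mathbb E_P\rho_e^2$. For each $i$ define the matrix

$$(A_i)_{jk}=\frac{P(j,k\mid i)\,\rho_{ijk}}{\sqrt{P(j)P(k)}} .$$

By Cauchy–Schwarz, $|\rho_e|\le1$ and (1),

$$|x^TA_ix'|\le\Big(\sum_j\frac{P(j\mid i)}{P(j)}x_j^2\Big)^{1/2}\Big(\sum_k\frac{P(k\mid i)}{P(k)}x_k'^2\Big)^{1/2}\le K\|x\|\,\|x'\| .$$

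Thus $\|A_i\|\le K$.

Let $\mathbf g=(\sqrt{P(j)}f_j)_j$ and $\mathbf h=(\sqrt{P(k)}f_k)_k$. Then $\tilde{\mathbb E}[f_i\,\mathbf g^TA_i\mathbf h]=\mathbb E_P[\rho_e^2\mid i]$. Let $i_1,\dots,i_t$ be the users drawn in the round, and let $M=\sum_af_{i_a}A_{i_a}$.

The matrix $M$ is fixed once we condition on $s_{i_1},\dots,s_{i_t}$. Applying (5) after this conditioning gives

$$\sum_{a=1}^t\mathbb E_P[\rho_e^2\mid i=i_a]=\tilde{\mathbb E}[\mathbf g^TM\mathbf h]\le\tilde{\mathbb E}\|M\| .$$

Let $\mathrm{KL}$ be the relative entropy of the joint law of $(s_{i_1},\dots,s_{i_t})$ with respect to the product of its marginals. Under that product, the $f_{i_a}$ are independent and centered. The variational formula for relative entropy and (6) therefore give

$$z\,\tilde{\mathbb E}\|M\|\le\mathrm{KL}+\log(2d)+z^2tK^2/2 .$$

Average over $i_1,\dots,i_t$ and take $z=\lambda/K^2$. This yields

$$\frac{t\lambda^2}{2K^2}\le\mathbb E\,\mathrm{KL}+\log(2d).$$

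By the chain rule, $\mathrm{KL}=\sum_aI(s_{i_a};s_{i_1},\dots,s_{i_{a-1}})$. In expectation, each summand is at most the information that the whole round gives about a fresh user. That information is at most $\delta(\tilde{\mathbb E})$, which proves (7).

Take $t=\lceil4K^2\gamma^{-2}\log(2d)\rceil$ and run $R=\lceil12K^2B\gamma^{-2}\rceil$ rounds. They use at most $3tR\le L_0$ levels. In some round the expected decrease of $\Phi$ is at most $3B/R$. Stop just before that round. By (7), the mean of $\mathrm{Cor}_P^2$ is then at most $\gamma^2$. ∎

### A.3 Proof of Lemma A.3

The functional $\tilde{\mathbb E}\otimes\tilde{\mathbb E}$ is a pseudo-expectation of the same level over the alphabet $\Sigma^2$. It maps $F_iF_jF_k$ to $(\tilde{\mathbb E}[f_if_jf_k])^2$, where $F_v=f_v(s_v)f_v(s'_v)$.

By symmetrization and McDiarmid's inequality, whose deviation term $\sqrt{d/(2n)}$ is $O(\varrho^{1/8})$, it suffices to prove the following bound. For any fixed triples $(i_t,j_t,k_t)$ and independent uniform signs $\xi_t$,

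$$\mathbb E_\xi\sup\ \frac1n\sum_{t=1}^n\xi_t\,\tilde{\mathbb E}[F_{i_t}F_{j_t}F_{k_t}]\le C\varrho^{1/8}.\tag{8}$$

The supremum is over pseudo-expectations of level $2\ell+1$ and one-coordinate functions $F_v\in[-1,1]$. The sum is affine in each $F_v$, so we may assume $F_v\in\{\pm1\}$. Let $\kappa=\lceil\varrho^{-1/4}\rceil$.

**Repeated pairs.** While possible, remove a group of $\kappa$ samples that share the same pair $(i,j)$. The removed samples contribute a bilinear form in the unit vectors $F_iF_j$, one per group, and the unit vectors $F_k$. Grothendieck's inequality reduces its supremum to a maximum over at most $2^{n/\kappa+d}$ choices of signs. Its contribution to (8) is thus at most $C\sqrt{1/\kappa+d/n}\le C\varrho^{1/8}$.

Do the same for the pairs $(i,k)$. In the remaining samples, every pair $(i,j)$ or $(i,k)$ occurs fewer than $\kappa$ times.

**Eliminating the users.** Let $b=\min\{\lfloor n/d\rfloor,\lfloor d/(4\ell)\rfloor\}\ge1$. Split the remaining samples of each user into as few blocks of size at most $b$ as possible. There are at most $d+n/b\le2n/b$ blocks.

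For a block $J$, let $G_J=\sum_{t\in J}\xi_tF_{j_t}F_{k_t}$. By Cauchy–Schwarz, the square of the remaining sum in (8), including the factor $1/n$, is at most

$$\frac2{bn}\sum_J\|G_J\|^2\le\frac2{bn}(n+X),\qquad X=\sum_J\sum_{t\ne t'\in J}\xi_t\xi_{t'}\,\tilde{\mathbb E}[F_{j_t}F_{j_{t'}}F_{k_t}F_{k_{t'}}].\tag{9}$$

**A matrix for $X$.** Let $W=V_2\cup V_3$. Index rows and columns by $W^\ell\times W^\ell$, a set of size $R=(2d)^{2\ell}$. For an index $S$, let $F_S$ be the product of $F_v$ over its $2\ell$ entries. This is a unit vector.

For each block $J$, fix a set $W_J\subset W$ of exactly $2b$ vertices that contains its items. We build a matrix $M_J$ as a sum of terms. A term is specified by an ordered pair $t\ne t'$ in $J$, one position in each half of the index, and a filling of all other positions from $W\setminus W_J$. Its row has $j_t,j_{t'}$ in the two chosen positions, its column has $k_t,k_{t'}$ there, and its value is $\xi_t\xi_{t'}$.

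Each pair $(t,t')$ gives $Z=\ell^2(2d-2b)^{2\ell-2}$ terms. Since $F_v^2=1$,

$$ZX=\sum_J\sum_{S,S'}(M_J)_{SS'}\langle F_S,F_{S'}\rangle .$$

A row of $M_J$ determines the two positions, the filling, and $j_t,j_{t'}$. It therefore contains at most $\kappa^2$ terms, and the same holds for columns. Over all blocks there are at most $Znb$ terms. Put

$$g=\frac{Znb}R\ge\frac{\ell^2nb}{8d^2},$$

where we used $(1-b/d)^{2\ell}\ge\frac12$.

Give each row and column a weight equal to $g$ plus its number of terms over all blocks. The row weights sum to at most $2Znb$, and so do the column weights. Let $\bar M_J$ be $M_J$ with each entry divided by the square roots of its row and column weights. Then (5) gives

$$X\le2nb\,\Big\|\sum_J\bar M_J\Big\| .$$

Let $\Gamma_S$ be the weight of row $S$, and let $\deg_J(S)$ be its number of terms in $M_J$. Cauchy–Schwarz in each column gives

$$\|\bar M_J^Tx\|^2\le\frac{\kappa^2}g\sum_S\frac{\deg_J(S)}{\Gamma_S}x_S^2 .$$

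Hence $\|\sum_J\bar M_J\bar M_J^T\|\le\kappa^2/g$, and likewise for the transposes.

The matrices $\bar M_J$ are independent and have mean zero. Symmetrization and (6) give

$$\mathbb E\Big\|\sum_J\bar M_J\Big\|\le2\kappa\sqrt{\frac{2\log(2R)}g}\le C\kappa\sqrt{\frac{d^2\log d}{\ell nb}}\le C\kappa\sqrt\varrho .$$

The last step uses $1/b\le2d/n+8\ell/d$. The expected supremum of (9) is therefore at most $C\varrho+C\kappa\sqrt\varrho\le C\varrho^{1/4}$. Taking square roots proves (8). ∎

## B Proofs of Corollaries 3.1 and 3.2

For Corollary 3.1, choose among the rows of $\Theta^*$ a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $\Theta^*_{ij}=\langle u_i,v_j\rangle$ with $u_i\in[-1,1]^r$ and $v_j\in[-\alpha,\alpha]^r$.

Let $\Sigma$ be the grid of step $\varepsilon/(4r\alpha)$ in $[-\alpha,\alpha]^r$. Rounding the features toward zero changes each utility difference by at most $\varepsilon$.

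If the true probability is $p$, the expected squared loss of a score $\Delta$ is $(\sigma(\Delta)-p)^2+p(1-p)$. So $\mathrm{OPT}$ exceeds the mean of $p(1-p)$ by at most $\varepsilon$. Theorem 1 and Jensen's inequality complete the proof.

For Corollary 3.2, the difference of two noise variables is symmetric about zero. The sign of the true utility difference is therefore a Bayes predictor, and $\mathrm{OPT}$ equals the Bayes error. ∎

## C Proof of Theorem 2

Read the sample $(i,j,k,y)$ as user $i$ comparing item $j$ with item $N+k$. The sampling distribution is a product, so it is $1$-spread.

Under the second hypothesis, take $u_i=(x_i,1)$, $v_j=(x_j,1)$ and $v_{N+k}=(0,x_k)$. The score is $x_ix_j+1-x_k$. Its sign equals $x_ix_jx_k$ except when $x_ix_j=1$ and $x_k=-1$. With probability $1-o(1)$ over $x$, this gives $\mathrm{OPT}\le0.25+0.05+o(1)$. The learned predictor then has error at most $0.4+o(1)$ with probability at least $0.9$.

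Under the first hypothesis, every predictor has error $\frac12$. A constant number of fresh samples distinguishes the two cases. ∎

## D Proofs of Theorems 3 and 4

We treat $m=3$ and $m=4$ together. Put $\tau_e=2p_e-1$. For an observation $x=(e,y)$, put $\Lambda_x=w_e(1+y\tau_e)$. The data form a Poisson process of intensity $n\Lambda_x$ with respect to the uniform distribution on observations. Let $\beta=\alpha\eta^2/4$ and $\delta=\min\{1,\alpha\eta\}$.

**Lemma D.1.** *The following hold.*

*(i) Averaging $w_e$ over any one angle of $e$ gives $1$. Averaging $\Lambda_x$ over it gives $1+\psi$ with $|\psi|\le\beta$.*

*(ii) Averaging $\Lambda_x$ over all but one of its angles gives $1$. Also $\mathbb E[w_e\tau_e]=0$.*

*(iii) We have $|\tau_e|\le\delta$ whenever $w_e>0$, and $\mathbb E[w_e\tau_e^2]\ge c\delta^2$. This expectation tends to $1$ as $\alpha\eta\to\infty$.*

For a query $e_0$ and observations $x_1,\dots,x_t$, define

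$$M(x_1,\dots,x_t)=\mathbb E_\theta\Big[w_{e_0}\prod_s\Lambda_{x_s}\Big],\qquad \nu(x_1,\dots,x_t)=\frac{\mathbb E_\theta[\tau_{e_0}w_{e_0}\prod_s\Lambda_{x_s}]}{M(x_1,\dots,x_t)} .$$

We set $\nu=0$ when $M=0$. The dual certificate is the mixed difference of this posterior mean:

$$u(x_1,\dots,x_t)=\sum_{S\subseteq[t]}(-1)^{t-|S|}\nu(x_S).$$

Let

$$U=\sum_{t=0}^D\frac{n^t}{t!}\,\mathbb E[Mu^2],$$

where $e_0,x_1,\dots,x_t$ are independent and uniform.

**Lemma D.2.** *Every predictor of degree $D$ has $\mathcal R(\hat p)\ge\mathcal R_0-U/4$.*

**Lemma D.3.** *Under the hypotheses of Theorem 3, with $m\in\{3,4\}$, we have $U\le8\delta^2\zeta$.*

Since $4\mathcal R_0=\mathbb E[w_e\tau_e^2]$, these lemmas prove the risk bounds in both theorems.

For Corollary 3.3, substitution gives $\zeta=O(D^6N^{-\gamma/2})\to0$ and $\alpha\eta\to\infty$.

For Corollary 3.4, take $\alpha=\min\{\alpha_0,\sqrt{n/N}\}$ and $\eta^2=c_1\sqrt{N/n}/(\alpha D^3)$. Then $\zeta\le128\max\{c_1^2,c\}$ and $\eta^2\ge c_1/(cN)$. Choose $c_1$ small and $c\le c_1/\pi^2$. The claim follows from $\alpha^2\eta^2=c_1D^{-3}\alpha\sqrt{N/n}$.

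It remains to check the spread condition for $m=3$. Fix two vertices of a comparison and their angles. The $N$ weights obtained by varying the third vertex are independent, have mean $1$, and are at most $\sqrt N$. By Chernoff's bound and a union bound, all such averages lie in $[0.9,1.1]$ with probability at least $1-6N^2e^{-c\sqrt N}$. In that case (1) holds with $K=(1.1/0.9)^3<2$. ∎

### D.1 Proof of Lemma D.1

Every angle of $e$ has a nonzero integer coefficient in $a_e-b_e$. Hence $w_e$ averages to $1$ over any one angle.

Suppose the averaged angle appears in only one of $a_e,b_e$. Then one of these has a fixed value $a$. Under the weight $w_e$, the other is $a+\xi$ with $\xi$ uniform on $[-\eta,\eta]$. The utility differences at $\xi$ and $-\xi$ sum to $\pm2\alpha\cos a\,(1-\cos\xi)$, which is at most $\alpha\eta^2$ in absolute value. The function $2\sigma-1$ is odd and $\frac12$-Lipschitz, so $|\psi|\le\alpha\eta^2/4$.

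The remaining case is the user's angle when $m=3$. Shifting it by $\pi$ preserves $w_e$ and negates $\tau_e$, so $\psi=0$. This proves (i).

The variables $a_e,b_e$ are independent and uniform, and exchanging them preserves $w_e$ and negates $\tau_e$. Thus $\mathbb E[w_e\tau_e]=0$. A common rotation of the angles preserves $\Lambda_x$, so fixing one angle does not change its mean. This proves (ii).

Under the weight $w_e$, the absolute utility difference is $2\alpha|\sin(a+\xi/2)\sin(\xi/2)|$, with $a$ uniform and independent of $\xi$. All of (iii) follows from this formula. ∎

### D.2 Proof of Lemma D.2

Let $g=2\hat p-1$, and write $\langle g,h\rangle=\mathbb E[w_{e_0}g_{e_0}h_{e_0}]$ with $e_0$ uniform. Let $\nabla_x$ be the change in a function of the data when one copy of $x$ is added. Put

$$g_t=\mathbb E[\nabla_{x_1}\cdots\nabla_{x_t}g_{e_0}\mid\theta].$$

For a polynomial $G$ in independent Poisson counts with means $\lambda_x$, the Poisson isometry [32] states that

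$$\mathbb EG^2=\sum_{t\ge0}\frac1{t!}\sum_{x_1,\dots,x_t}\lambda_{x_1}\cdots\lambda_{x_t}\big(\mathbb E\nabla_{x_1}\cdots\nabla_{x_t}G\big)^2 .$$

Applying it conditionally on the angles gives

$$\langle g,g\rangle=\sum_{t=0}^D\frac{n^t}{t!}\,\mathbb E\Big[w_{e_0}\prod_{s\le t}\Lambda_{x_s}\;g_t^2\Big].\tag{10}$$

We claim that

$$\langle g,\tau\rangle=\sum_{t=0}^D\frac{n^t}{t!}\,\mathbb E\Big[w_{e_0}\prod_{s\le t}\Lambda_{x_s}\;g_t\,u(x_1,\dots,x_t)\Big].\tag{11}$$

By linearity, it suffices to check this when $g_{e_0}$ is the sum of a symmetric kernel $h_{e_0}$ over ordered $l$-tuples of distinct data points, with $l\le D$. In that case

$$g_t=\frac{l!}{(l-t)!}\,n^{l-t}\,\mathbb E_{x_{t+1},\dots,x_l}\Big[h_{e_0}\prod_{s>t}\Lambda_{x_s}\Big]$$

for $t\le l$, and $g_t=0$ otherwise. By symmetry of $h$ and Möbius inversion, the right side of (11) equals

$$n^l\,\mathbb E\Big[h_{e_0}M(x_1,\dots,x_l)\sum_{S\subseteq[l]}u(x_S)\Big]=n^l\,\mathbb E[h_{e_0}M\nu]=\langle g,\tau\rangle .$$

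Cauchy–Schwarz applied to (10) and (11) gives $\langle g,\tau\rangle^2\le U\langle g,g\rangle$. Therefore

$$4\mathcal R(\hat p)=\langle g-\tau,g-\tau\rangle\ge\langle\tau,\tau\rangle-U .\qquad∎$$

### D.3 Proof of Lemma D.3

The term $t=0$ vanishes by Lemma D.1(ii). Fix $t\ge1$ and a tuple with $M>0$, so that all its subtuples also have $M>0$. View $e_0,e_1,\dots,e_t$ as the edges of a hypergraph. Call a vertex *shared* if its degree is at least $2$.

**Vanishing terms.** If some observation never affects $\nu(x_S)$, then $u=0$. This happens when the hypergraph is disconnected. By Lemma D.1(ii), it also happens when an observed edge has at most one shared vertex. We exclude both cases.

**The size of $u$.** Call an observed edge *loose* if it has a vertex that is not shared. Let $l$ be the number of loose edges. Averaging over one unshared vertex replaces the factor of a loose edge $s$ by $1+\psi_s$, where $|\psi_s|\le\beta$.

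For a set $S$ of observed edges that are not loose, let $\mathbb E_S$ denote expectation under the density proportional to $w_{e_0}\prod_{s\in S}\Lambda_{x_s}$. Define

$$G_S(z)=\frac{\mathbb E_S[\tau_{e_0}\prod_{s\text{ loose}}(1+z_s\psi_s)]}{\mathbb E_S[\prod_{s\text{ loose}}(1+z_s\psi_s)]}.$$

At $z\in\{0,1\}^l$, this is the value of $\nu$ on $S$ together with the loose edges selected by $z$.

Put $R=1/(4\beta D)$. The assumptions $\zeta\le\frac12$ and $n\ge N$ imply $R\ge2$. For complex $|z_s|\le R$, the product is within $e^{1/4}-1<0.3$ of $1$. Hence $G_S$ is analytic there and $|G_S|\le2\delta$.

The mixed difference of $G_S$ over $\{0,1\}^l$ is the sum of those Taylor coefficients in which every variable appears. By Cauchy's estimates, it is at most $2\delta(R-1)^{-l}$ in absolute value. Summing over $S$ gives

$$|u|\le2\delta\,2^{t-l}(8\beta D)^l.\tag{12}$$

**The size of $M$.** Let $X=\sum(\deg v-2)$, summed over shared vertices. Consider the linear relations among the $t+1$ linear forms $a_{e_s}-b_{e_s}$. Each vertex imposes an equation on the coefficients of a relation, and this equation involves every edge through the vertex.

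We claim that the space of relations has dimension at most $1+X$. Require the coefficient of $e_0$ to vanish, and explore the connected hypergraph from $e_0$. At each new shared vertex $v$, one coefficient is already zero. Requiring $\deg v-2$ more to vanish forces the last one to vanish. So $1+X$ linear conditions leave only the zero relation.

Linearly independent integer forms of uniform angles are independent and uniform modulo $2\pi$. Bounding the remaining weights by $\pi/\eta\le\sqrt N$ gives

$$M\le2^tN^{(1+X)/2}.\tag{13}$$

**Counting.** A *pattern* records which edges coincide in each of the $m$ vertex classes. There are at most $((t+1)!)^m\le(D+1)^{mt}$ patterns.

Let $Y$ be the total degree of the shared vertices. A given pattern occurs with probability at most

$$N^{-\sum_v(\deg v-1)}=N^{-(Y+X)/2}.$$

The query has at least one shared vertex, each loose edge has at least two, and each other edge has $m$. Thus $Y\ge1+2l+m(t-l)$.

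By (12) and (13), one pattern contributes to $n^t\,\mathbb E[Mu^2]$ at most

$$4\delta^2\Big(\frac{128\beta^2D^2n}N\Big)^l\Big(\frac{8n}{N^{m/2}}\Big)^{t-l}\le4\delta^2\Big(\frac\zeta{(D+1)^m}\Big)^t.$$

Summing over patterns and over $t\ge1$ gives $U\le4\delta^2\sum_{t\ge1}\zeta^t\le8\delta^2\zeta$. ∎
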